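# Reconstructing Heavily Weighted Graphs with Fewer Queries than Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a hidden graph on $n$ vertices whose nonnegative integer weights sum to at most a given number $m$. An additive query returns the total weight inside a set of vertices, so $N=\binom n2$ queries always suffice. For $m\ge n^2$ we show that the number of queries needed is

$$N-\left\lfloor(1+o(1))\,\frac{N\log n}{\log (m/n)}\right\rfloor .$$

The lower bound holds for randomized adaptive algorithms. It is attained, to within any fixed relative error in the saving, by a deterministic polynomial time algorithm with two rounds. This gives the limit to which the algorithm of [H. Mazzawi, *SODA*, 2010] can be improved for large weights.

We also show that the largest $m$ for which one query can be saved equals, up to a factor $2^{o(N)}$, the largest determinant of a matrix of queries. This holds for $d$-uniform hypergraphs for every fixed $d\ge2$, with $N=\binom nd$. As a consequence, the largest weight required by a polynomial threshold function of fixed degree $d\geq 2$ is $N^{N/2}2^{-\Theta(N)}$.

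## 1 Introduction

Let $V$ be a known set of $n$ vertices. Every pair $e$ of vertices carries a hidden integer weight $w(e)\ge0$, and the weights sum to at most $m$. Given $n$ and $m$, we have to find all the weights by asking additive queries

$$Q(S)=\sum_{e\subseteq S}w(e),\qquad S\subseteq V.$$

An adaptive algorithm sees each answer before it chooses the next query. A non-adaptive algorithm asks all of its queries in one round. A randomized algorithm must be correct with probability at least $2/3$ on every input. Queries are always counted in the worst case.

Grebinski and Kucherov [12] showed that $O(n^2/\log n)$ queries suffice for unweighted graphs. Choi and Kim [10] found the optimal order for every number of edges. In [17], Mazzawi attained the optimal order in deterministic polynomial time, for every total weight $m$. His bound is $O(n^2\log(m/n^2+1)/\log n)$ for $n^2\le m<n^4$, and $O(n^2)$ for $m\ge n^4$. Optimal orders in terms of the number of nonzero weights were obtained by Bshouty and Mazzawi [7] for hypergraphs of constant rank, and by Choi [9] for real weighted graphs in randomized polynomial time.

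These results are optimal up to a constant factor. Once $m\ge n^{2+\varepsilon}$, so is the trivial algorithm that asks about each of the $N=\binom n2$ pairs. Indeed, the algorithm of [17] switches to one query per entry when the weights are large. In this paper we determine how many of these $N$ queries can be saved. Define

$$r(n,m)=\frac{N\log n}{\log(m/n)}.$$

**THEOREM 1.1.** *Fix $\varepsilon>0$. For all sufficiently large $n$ and all $m\ge n^2$ the following hold.*

1. *Every randomized adaptive algorithm asks at least $N-\lfloor(1+\varepsilon)r(n,m)\rfloor$ queries.*
2. *A deterministic algorithm asks at most $N-\lfloor(1-\varepsilon)r(n,m)\rfloor$ queries. It uses two rounds and time polynomial in $n$ and $\log m$.*

For $m=n^a$ with a fixed $a>2$, the query complexity is therefore $(\frac{a-2}{a-1}+o(1))N$. At $m=n^4$ this is about $2N/3$, while the information theoretic bound is about $N/2$. For $m=n^{2+o(1)}$ the theorem says only that $o(N)$ queries suffice.

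The saving vanishes at $m=n^{(1+o(1))N}$. Our second result locates this point more precisely, and it also covers weights on the $d$-subsets of $V$. In that setting let $N=\binom nd$. Let $m_d(n)$ be the largest $m$ for which $N-1$ queries suffice. Let $\Delta_d(n)$ be the largest absolute determinant of the linear system given by $N$ queries.

**THEOREM 1.2.** *For every fixed $d\ge2$ we have $\log m_d(n)=\log\Delta_d(n)+o(N)$. This holds both for deterministic non-adaptive algorithms and for randomized adaptive algorithms, with no bound on the running time. Moreover,*

$$\frac N2\log N-\Big(d+\frac{\log e}2\Big)N\ \le\ \log\Delta_d(n)\ \le\ \frac N2\log N-dN+o(N).$$

*The upper estimate is attained when $d=2$ and $n$ is a power of $4$.*

The same construction applies to threshold functions. An integer polynomial $p$ *represents* $f:\{0,1\}^n\to\{0,1\}$ if $p(x)\ge0$ exactly when $f(x)=1$. Its *weight* is the sum of the absolute values of its coefficients. Let $W_d(n)$ be the least number such that every function representable in degree at most $d$ has such a representation of weight at most $W_d(n)$.

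For $d=1$, Håstad [13] and Alon and Vũ [2] proved that $W_1(n)=n^{(1/2+o(1))n}$. For fixed $d\ge2$, Podolskii [19] proved that $W_d(n)=n^{\Theta(n^d)}$, and Babai, Hansen, Podolskii and Sun [3] gave another proof. The best lower bound we know of is $n^{(1/2-o(1))(n/2d)^d}$; see [20, (1.1)]. We find the correct constant in the exponent.

**THEOREM 1.3.** *For every fixed $d\ge2$ we have $\log W_d(n)=\log\Delta_d(n)+o(N)$. In particular, $W_d(n)=N^{N/2}2^{-\Theta(N)}$.*

For $d=2$ this raises the lower bound from $n^{(1/32-o(1))n^2}$ to the optimal $n^{(1/2-o(1))n^2}$. Unlike the functions in [19], ours are not explicit.

Section 2 contains notation and known tools. Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 proves Theorems 1.2 and 1.3, and Section 6 lists open problems. The estimates of $\Delta_d(n)$ are in Appendix A.

## 2 Preliminaries

**2.1 Notation** Logarithms are to base $2$. We write $I$ for the identity matrix, $J$ for the all-ones matrix and $[a]$ for $\{1,\dots,a\}$. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Throughout, $d$ is fixed and $n$ is sufficiently large.

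**2.2 Known Tools** We use the following results.

**THEOREM 2.1.** *(See [21].) Let $M$ be a $q\times N$ $(0,1)$-matrix with $q<N$, and let $\Lambda=\{x\in\mathbb Z^N:Mx=0\}$. Then $\Lambda$ contains a nonzero $x$ with $\|x\|_\infty\le N^{q/(N-q)}$ (Siegel's lemma). If $M$ has rank $q$, then $\det\Lambda\le\det(MM^T)^{1/2}$.*

**THEOREM 2.2.** *(Iwaniec, [14].) Given one residue class modulo each of $\omega\ge2$ distinct primes, some positive integer of size $O((\omega\log\omega)^2)$ lies in none of the classes.*

This is the bound on Jacobsthal's function, restated through the Chinese remainder theorem. For $\omega\le N^2$ it gives an integer in $[1,N^5]$. We can also exclude any single integer at the cost of one more prime.

**THEOREM 2.3.** *(Reed–Solomon decoding, see [16].) Let $p>s\ge2\tau$, where $p$ is prime. There is an explicit $2\tau\times s$ matrix $\Gamma$ over $\mathbb F_p$ such that every $x\in\mathbb F_p^s$ with at most $\tau$ nonzero entries can be computed from $\Gamma x$ in time polynomial in $p$.*

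**2.3 Algebraic View of the Problem** We call the $d$-subsets of $V$ *edges*. The *query vector* $v(S)\in\{0,1\}^N$ is the indicator of the edges contained in $S$, so $Q(S)=\langle v(S),w\rangle$. A *query matrix* is a matrix whose rows are query vectors. Thus $\Delta=\Delta_d(n)$ is the largest absolute determinant of an $N\times N$ query matrix.

For an edge $e$, the vector $v(e)$ is a unit vector. By appending such rows we see that every minor of a query matrix is at most $\Delta$ in absolute value.

Let $n_0\le n$ and $N_0=\binom{n_0}d$. Expanding a determinant along the columns of the edges that are not inside $[n_0]$ gives

$$\Delta_d(n)\le N^{N-N_0}\Delta_d(n_0).\tag{2.1}$$

## 3 The Lower Bound

In this section we bound the saving of any algorithm. The proof uses standard Gaussian estimates for lattices, in the style of Banaszczyk [4].

**THEOREM 3.1.** *Let $m\ge2N$ and $\sigma=\lfloor m/(2N)\rfloor/\sqrt{\ln N}$. If a randomized adaptive algorithm asks at most $N-t$ queries, where $t\ge1$, then*

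$$\sigma^t\le2\min\left\{N^{(N-t)/2},\ \binom Nt^{1/2}\Delta\right\}.$$

*Proof.* Let $\rho(x)=\exp(-\pi\|x\|^2/\sigma^2)$, and extend $\rho$ to sets by summation. Put $a=\lfloor m/(2N)\rfloor$. Choose $x\in\mathbb Z^N$ with probability proportional to $\rho(x)$, and let $w(e)=a+x_e$.

In one dimension, Poisson summation gives $\rho(\mathbb Z+c)\le\rho(\mathbb Z)$ for every real $c$. Completing the square, we get $\mathbf E[\exp(\lambda x_e)]\le \exp(\lambda^2\sigma^2/4\pi)$ for every real $\lambda$. Hence

$$\Pr[|x_e|>a]\le2\exp(-\pi a^2/\sigma^2)=2N^{-\pi}.$$

So with probability $1-o(1)$ all weights lie in $[0,2a]$, and then $w$ is a legal input.

Stop the algorithm after $N-t$ queries on illegal inputs as well. Fix its random bits so that it outputs $w$ with probability at least $1/2$. After it stops, append single-edge queries until the query vectors have rank exactly $N-t$.

The vectors $x$ that produce a given transcript form a coset of the integer kernel $\Lambda$ of its queries. This lattice has rank $t$. By Theorem 2.1, Hadamard's inequality and the Cauchy–Binet formula, $\det\Lambda$ is at most the minimum in the statement.

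Pairing $y$ with $-y$, and then using Poisson summation in the span of $\Lambda$, we have

$$\rho(x+\Lambda)=\rho(x)\sum_{y\in\Lambda}\rho(y)\cosh\frac{2\pi\langle x,y\rangle}{\sigma^2}\ge\rho(x)\rho(\Lambda)\ge\rho(x)\frac{\sigma^t}{\det\Lambda}.$$

Given the transcript, every output is therefore correct with probability at most $\det\Lambda/\sigma^t$. Averaging over transcripts proves the theorem. ■

Now let $d=2$ and $m\ge n^2$. The theorem gives $t\log(\sigma\sqrt N)\le1+N\log n$. Also, $\sigma\sqrt N\ge(m/n)/(4\sqrt{\ln N})$ and $m/n\ge n$. Hence $t\le(1+o(1))r(n,m)$, uniformly in $m$. Since $t$ is an integer, part 1 of Theorem 1.1 follows.

## 4 The Main Algorithm

In this section $d=2$. We prove part 2 of Theorem 1.1 in the following form.

**THEOREM 4.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ such that $N-\lfloor(1-\varepsilon)r(n,m)\rfloor$ queries suffice, in one round if $m\ge n^C$ and in two rounds if $n^2\le m\le n^C$. Both algorithms are deterministic and run in time polynomial in $n$ and $\log m$.*

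We will add up measurements of several submatrices in a single query. For this, no other unknown weight may fall inside the query. The independent sets of indices in [17] serve the same purpose for single entries.

A *block* of size $s$ consists of two disjoint sets of $s$ vertices, called its *sides*, and the $s^2$ pairs between them. We identify a block with its $s\times s$ matrix of weights. The next lemma is a version of the induced matching construction of Birk, Linial and Meshulam [5]; see also [1].

**LEMMA 4.1.** *Let $h$ be bounded, let $s=\Theta(n/\log n)$, and let $V_0$ be a set of at least $n/2$ vertices. In polynomial time we can find a family of blocks of size $s$ in $V_0$, divided into* bundles *of $h$ blocks, with the following properties.*

1. *No pair lies in two blocks, and the blocks cover a $1-o(1)$ fraction of the pairs in $V_0$.*
2. *The $2h$ sides of a bundle are disjoint. A pair inside their union lies either in a block of this bundle or in no block at all.*

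*Proof.* Let $t=\lfloor|V_0|/s\rfloor$, $\ell=\lfloor\sqrt{\log t}\rfloor$ and $a=\lfloor t^{1/\ell}\rfloor$. Then $\ell\to\infty$ and $\ell/a\to0$, so $a^\ell=(1-o(1))t$. Take $a^\ell$ disjoint sets of $s$ vertices and label them by $[a]^\ell$. Two sets form a block if their labels differ in every coordinate. These blocks cover a $1-o(1)$ fraction of the pairs.

A *box* is a product of $\ell$ two-element subsets of $[a]$. Every block joins opposite corners of exactly one box, and every box has $2^{\ell-1}$ blocks. Two corners that are not opposite agree in some coordinate, so they do not form a block. Divide the blocks of each box into bundles, discarding fewer than $h$ of them. The discarded fraction is $o(1)$. ■

We call a pair *idle* if it lies in no block. Idle pairs are asked about one by one, apart from the relays introduced in Lemma 4.3. Their weights can then be subtracted from all other answers.

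**LEMMA 4.2.** *Let $A_1,\dots,A_h$ be a bundle, and let $P_1,\dots,P_h$ be $s\times s$ $(0,1)$-matrices. Given the idle weights in $V_0$, we can find $\sum_iP_iA_iP_i^T$ with $s^2$ non-adaptive queries.*

*Proof.* For the entry $(\alpha,\beta)$ and for each $i$, select vertices from the first side of $A_i$ according to row $\alpha$ of $P_i$, and from the second side according to row $\beta$. Ask the union of all selected vertices. By property 2, the answer is the required entry plus idle weights. ■

**4.1 The Algorithm for Large Weights** Here the saving may be a single query, so we count queries exactly.

**LEMMA 4.3.** *Let $h\ge5$ be an odd constant and let $m\ge n^{h^2}$. A non-adaptive polynomial time algorithm asks at most $N-\lfloor(1-O(h^{-1/2}))r(n,m)\rfloor$ queries, where the implied constant is absolute.*

*Proof.* Reserve a set $R$ of $\lceil n/\sqrt h\rceil$ vertices. Apply Lemma 4.1 to $V\setminus R$, with $s+1=2^j=\Theta(n/\log n)$.

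Index an $s\times s$ $(0,1)$-matrix $X$ by the nonzero vectors of $\mathbb F_2^j$, and let its entries be the inner products modulo $2$. Then $X$ is symmetric and $X^2=\beta(I+J)$, where $\beta=(s+1)/4$. Put $B=\beta^{h-1}$.

In each bundle, use Lemma 4.2 to find

$$Y_i=A_i+XA_{i+1}X,\qquad 1\le i<h.$$

Also find the $s$ row sums and $s-1$ of the column sums of $A_h$, with one query each. These determine the last column sum. The bundle has used $hs^2-(s-1)^2$ queries.

Call the $(s-1)^2$ pairs outside the last row and column of $A_h$ *free*. Their weights, together with the answers, determine the whole bundle.

Since $h$ is odd, there is a known integer $c$ such that

$$\sum_{i=1}^{h-1}(-1)^{i-1}X^{i-1}Y_iX^{i-1}=A_1-B(I+cJ)A_h(I+cJ).$$

We know $JA_h$ and $A_hJ$, so we know $A_1-BA_h$. Thus every free pair $e$ has a partner $e'$ in $A_1$ for which $w(e')-Bw(e)$ is known.

Let $k$ be the least integer with $B^k>m$, and let $F$ be the total number of free pairs. Form $\lfloor F/k\rfloor$ disjoint chains $e_1,\dots,e_k$ of free pairs. A chain may pass through many bundles.

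For each chain and each $i<k$, take a new pair $y\subseteq R$, called a *relay*, and ask $e_i'\cup y$ and $e_{i+1}\cup y$. The pairs between $R$ and $V\setminus R$ are idle, so these two answers give $w(e_{i+1})-w(e_i')$.

Combining the relations along a chain gives $w(e_k')-B^kw(e_1)$. Since $0\le w(e_k')<B^k$, this determines $w(e_1)$. It then determines all the weights of the chain and of its relays. Finally, ask individually about the free pairs that are in no chain and the idle pairs that are not relays.

A chain finds $k$ free weights and $k-1$ relay weights with $2k-2$ queries. Hence the total number of queries is $N-\lfloor F/k\rfloor$. We have

$$F=(1-o(1))(1-h^{-1/2})^2N/h<\binom{|R|}2,$$

so there are enough relays. Since $\log m\ge h^2\log n$, we also have

$$k\le(1+O(1/h))\frac{\log m}{h\log n}\qquad\text{and}\qquad\log(m/n)\ge(1-h^{-2})\log m.$$

Therefore $F/k\ge(1-O(h^{-1/2}))r(n,m)$. ■

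**4.2 The Algorithm for Polynomial Weights** Let $n^2\le m\le n^C$, and fix an integer $g\ge4C/\varepsilon$. In this subsection implied constants may depend on $C$ and $g$.

As in the coin weighing algorithms of Lindström [15] and Bshouty [6], we pack several unknowns into the digits of one number. Here the digits are blocks and the base is a linear operator.

Choose a power of two $b$ with $s=b^{g+1}=\Theta(n/\log n)$, and let $H$ be the Sylvester Hadamard matrix of order $b$. Define a matrix $Z$, indexed by $[b]^{g+1}$, by

$$Z_{(x,\alpha),(\beta,y)}=H_{\alpha\beta}\cdot\mathbf 1[x=y],\qquad x,y\in[b]^g,\quad\alpha,\beta\in[b].$$

Then $ZZ^T=bI$. By induction, for $1\le p\le g+1$,

$$(Z^p)_{(x,\alpha_1,\dots,\alpha_p),(\beta_1,\dots,\beta_p,y)}=H_{\alpha_1\beta_1}\cdots H_{\alpha_p\beta_p}\cdot\mathbf 1[x=y].\tag{4.1}$$

Our base is the operator $T(A)=ZAZ^T$. It maps integer matrices to integer matrices, and $\|T(A)\|=b\|A\|$.

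**LEMMA 4.4.** *Let the $A_i$ be distinct blocks of one bundle, and let $0\le p_i\le g$. Given the idle weights, we can find $\sum_iT^{p_i}(A_i)$ with $s^2+O(s^2/b)$ non-adaptive queries.*

*Proof.* Let $R_i$ be the entrywise absolute value of $Z^{p_i+1}$. By (4.1), $Z^{p_i+1}=2P_i-R_i$, where $P_i$ and $R_i$ are $(0,1)$-matrices and $R_i$ has at most $s/b$ distinct rows.

The total weight between a vertex $u$ and a set $S\not\ni u$ is $Q(S\cup\{u\})-Q(S)$. So $R_iA_i$ and $A_iR_i^T$ can be found with $O(s^2/b)$ queries. They determine $T^{p_i+1}(A_i)-4P_iA_iP_i^T$. Now apply Lemma 4.2, and then apply $T^{-1}$. ■

Let $W=(m/n^2)\log^3n$, and let $k$ be the least integer with $b^{k-1}\ge W$. Writing $m=n^{2+c}$, we have

$$2\le k\le c(g+1)+3.\tag{4.2}$$

The next lemma extracts the lowest digit of a packed number.

**LEMMA 4.5.** *Let $A$ be a block with entries in $[0,W]$. There are $O(s^2\log n/b)$ non-adaptive queries with the following property. Suppose we are given their answers and a matrix $Y=\pm A+T^k(U)$, where the sign is known and $U$ is an unknown integer matrix. Then we can compute $A$ and $U$ in polynomial time.*

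*Proof.* Let $\tau=2s/b$, and let $p$ be a prime between $2s$ and $4s$. Take $\Gamma$ from Theorem 2.3, with entries in $\{0,\dots,p-1\}$, and put $\Gamma'=\Gamma(Z^T)^k$. The entries of $\Gamma'$ have $O(\log n)$ bits. Splitting them by sign and by binary digit, we find $\Gamma'A$ and $A\Gamma'^T$ with $O(\tau s\log n)$ queries. Since $Z^{-1}=Z^T/b$, we then know $\Gamma\,T^{-k}(A)$ and $T^{-k}(A)\,\Gamma^T$.

We have $T^{-k}(Y)=U\pm T^{-k}(A)$ and $\|T^{-k}(A)\|\le sW/b^k\le s/b$. Round each entry of $T^{-k}(Y)$ to a nearest integer, and call the result $U+E$. An entry of $E$ can be nonzero only where $T^{-k}(A)$ has absolute value at least $1/2$. So $E$ has at most $\tau^2$ nonzero entries, each less than $s$ in absolute value. The matrix $E\mp T^{-k}(A)$ is the known rounding error, so we can compute $\Gamma E$ and $E\Gamma^T$.

At most $\tau$ columns of $E$ have more than $\tau$ nonzero entries. Decode each column modulo $p$ by Theorem 2.3, using zero if the decoder fails. The result $E'$ agrees with $E$ modulo $p$ outside those columns. Hence every row of $E-E'$ has at most $\tau$ nonzero entries modulo $p$, and it can be decoded from $(E-E')\Gamma^T$. This gives $E$, then $U$, and then $A$. ■

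The algorithm asks the following queries.

*Round 1.* Divide $V$ into $O(n/\log n)$ classes of at most $\lceil\log n\rceil$ vertices. Ask every class and every union of two classes. This gives the total weight of every *cell*, that is, of the pairs inside one class or between two classes. A cell is *heavy* if its weight exceeds $W$. (Using coarse sums as upper bounds is the idea of [17].)

*Round 2.* Ask about every pair in a heavy cell. After subtracting these weights, we may assume that all weights are at most $W$. Apply Lemma 4.1 with $V_0=V$ and $h=g+k-1$, and ask about every idle pair.

Name the blocks of a bundle $A_0,\dots,A_{g-1},C_1,\dots,C_{k-1}$, and put $C_0=C_k=0$. Ask the queries of Lemma 4.5 for every $A_j$. Use Lemma 4.4 to find, for $0\le i<k$,

$$Y_i=C_i+T^g(C_{i+1})+\sum_{j:\ \lfloor jk/g\rfloor=i}T^{jk-ig}(A_j).$$

**4.3 Complexity Analysis** We now complete the proof of Theorem 4.1.

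*Proof.* Apply Lemma 4.3 with a sufficiently large odd constant, and let $C$ be the square of that constant. This settles the range $m\ge n^C$.

For $m\le n^C$, use the algorithm of Subsection 4.2. Every $A_j$ occurs in exactly one $Y_i$, and the blocks $C_i$ cancel in the sum

$$\sum_{i=0}^{k-1}(-1)^iT^{ig}(Y_i)=\sum_{j=0}^{g-1}(-1)^{\lfloor jk/g\rfloor}T^{jk}(A_j).$$

Repeated use of Lemma 4.5 extracts $A_0,A_1,\dots,A_{g-1}$. Then $Y_{k-1},\dots,Y_1$ give $C_{k-1},\dots,C_1$, in this order. So the algorithm is correct, and it runs in polynomial time.

Round 1 asks $o(N)$ queries. There are at most $n^2/\log^3n$ heavy cells, and they contain $o(N)$ pairs. There are $o(N)$ idle pairs. There are at most $N/(hs^2)$ bundles, and each costs at most $(k+o(1))s^2$ queries.

We have $r(n,m)=N/(c+1)\ge N/C$. By (4.2), the total number of queries is at most

$$\Big(\frac k{g+k-1}+o(1)\Big)N\le\Big(\frac c{c+1}+\frac3g+o(1)\Big)N\le N-(1-\varepsilon)r(n,m).\qquad\blacksquare$$

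## 5 Saving the Last Query

In this section $d\ge2$ is any constant. We turn a query matrix of maximum determinant into one of determinant $\pm1$ whose inverse has an entry almost as large as that maximum.

**THEOREM 5.1.** *There is an $N\times N$ query matrix $M$ with $\det M=\pm1$ such that the last column of $M^{-1}$ has an entry of absolute value at least $\Delta\cdot2^{-o(N)}$.*

The cofactors of $N-1$ rows form a vector in their kernel. Large cofactors are not enough for us, because they may have a large common divisor. Call a list of integer vectors *primitive* if it is linearly independent modulo every prime. The cofactors of $N-1$ primitive rows have no common divisor.

We first make almost all rows primitive by a small random perturbation. We then repair the remaining rows using combinations of queries. Finally, we simulate these combinations by single queries.

The first lemma is a biased version of the footprint bound [11].

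**LEMMA 5.1.** *Let $\mathbb F$ be a field and let $U\subseteq\mathbb F^N$ be a subspace of dimension at least $t$. Let $S$ contain each vertex independently, with a probability in $[\eta,1-\eta]$ that may depend on the vertex. Then*

$$\Pr[v(S)\perp U]\le(1-\eta^d)^{\lceil tn/(d^2N)\rceil}.$$

*Proof.* View $f\in U$ as the multilinear polynomial $\sum_ef_e\prod_{i\in e}x_i$. Its value at the indicator of $S$ is $\langle f,v(S)\rangle$. Order the monomials lexicographically, with $x_1$ least significant.

The elements of $U$ have at least $t$ different leading monomials. An edge meets at most $d^2N/n$ edges, so $\lceil tn/(d^2N)\rceil$ of these monomials are pairwise disjoint.

It remains to show that nonzero multilinear polynomials $f_i$ with pairwise disjoint leading monomials $e_i$ all vanish with probability at most $\prod_i(1-\eta^{|e_i|})$. We use induction on the number of variables. The claim is clear when there are no variables.

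Substituting a value for $x_1$ preserves every leading monomial that does not contain $x_1$. If no $e_i$ contains $x_1$, we are done by induction. Otherwise exactly one does, say $e_1$. At least one of the two values of $x_1$ leaves $f_1$ with leading monomial $e_1\setminus\{1\}$. This value has probability $\theta\ge\eta$. For the other value we ignore $f_1$. The factor for $i=1$ is then at most

$$\theta(1-\eta^{|e_1|-1})+1-\theta\le1-\eta^{|e_1|}.\qquad\blacksquare$$

Put $D=\lceil Nn^{-1/4}\rceil$.

**LEMMA 5.2.** *There is an $N\times N$ query matrix of absolute determinant at least $\Delta\cdot2^{-o(N)}$ whose first $N-D$ rows are primitive.*

*Proof.* Let $\eta=n^{-1/(4d)}$. Start with a query matrix of absolute determinant $\Delta$. For $i=1,\dots,N-D$ we replace row $i$ so that the first $i$ rows become primitive, and the absolute determinant is multiplied by at least $1-4d^2\eta$. This suffices, since $\eta\to0$.

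Let $\varphi(S)$ be the determinant when row $i$ is replaced by $v(S)$. Let $S^*$ maximize $|\varphi|$. Changing the sign of $\varphi$ if necessary, assume that $\varphi(S^*)>0$. Obtain $S$ from $S^*$ by changing the membership of each vertex independently with probability $y$.

The expectation of $\varphi(S)$ is a polynomial in $y$ of degree at most $d$. On $[0,1]$ its absolute value is at most $\varphi(S^*)$. By the Markov brothers' inequality, its derivative there is at most $2d^2\varphi(S^*)$ in absolute value.

Take $y=\eta$. The nonnegative variable $\varphi(S^*)-\varphi(S)$ has mean at most $2d^2\eta\,\varphi(S^*)$. So with probability at least $1/2$,

$$\varphi(S)\ge(1-4d^2\eta)\varphi(S^*).\tag{5.1}$$

We turn to primitivity. Let $L=N^{2N/D}$. Call $f\in\mathbb Z^N$ *short* if $\|f\|_\infty\le L$ and $f$ is orthogonal to the first $i-1$ rows.

The short vectors span a space of dimension at least $D/2$. Otherwise their span projects injectively onto some set of fewer than $D/2$ coordinates. Siegel's lemma, applied to at most $N-D/2$ equations, then gives a nonzero short vector that vanishes on these coordinates, a contradiction.

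Consider the following bad events.

- The vector $v(S)$ is orthogonal to all short vectors.
- For a given prime $p\le NL$, the vector $v(S)$ lies in the span of the first $i-1$ rows modulo $p$.

In each case $v(S)$ is orthogonal to a fixed space of dimension at least $D/2$, over $\mathbb Q$ or over $\mathbb F_p$. By Lemma 5.1, each event has probability at most $\exp(-\sqrt n/(2d^2))$. There are at most $1+NL=\exp(O(n^{1/4}\log n))$ events. Hence some $S$ satisfies (5.1) and avoids all of them.

For this $S$ there is a short $f$ with $0<|\langle f,v(S)\rangle|\le NL$. So $v(S)$ is also independent of the earlier rows modulo every prime $p>NL$. ■

Say that an integer vector has *length* at most $\ell$ if it is an integer combination of $\ell$ query vectors, with coefficients of absolute value at most $N^7$.

**LEMMA 5.3.** *There is an $N\times N$ integer matrix $A$ of determinant $1$ with the following properties. Its first $N-D$ rows are query vectors. Its other rows have total length $O(D\log N)$. The last column of $A^{-1}$ has an entry of absolute value at least $\Delta\cdot2^{-o(N)}$.*

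*Proof.* Start with the matrix $A$ of Lemma 5.2, and call its rows $a_1,\dots,a_N$. For $i=N-D+1,\dots,N-1$ we replace the query vector $a_i$ by a vector of length $O(\log N)$ with entries in $[0,N^6]$. We do this so that the first $i$ rows become primitive and $|\det A|$ does not decrease.

Every nonzero minor that occurs below is at most $N^{7N}$ in absolute value, so it has $O(N\log N)$ prime factors. Thus Theorem 2.2 always supplies an integer in $[1,N^5]$.

Let $\mathcal P$ consist of the primes dividing $\det A$ and one prime $p_0$ that does not divide it. For $p\in\mathcal P$, let $U_p$ be the span of $a_1,\dots,a_i$ modulo $p$. This is a proper subspace, since $i<N$. By Lemma 5.1, a uniformly random $S$ has $v(S)\notin U_p$ with probability at least $2^{-d}$. So there are $\ell=O(\log N)$ query vectors $u_1,\dots,u_\ell$ such that no $U_p$ contains all of them.

Let $z_0=0$ and $z_j=z_{j-1}+t_ju_j$. If $U_p$ does not contain both $z_{j-1}$ and $u_j$, then at most one residue of $t_j$ modulo $p$ puts $z_j$ in $U_p$. Choose $t_j\in[1,N^5]$ outside all these residue classes. Then $z=z_\ell$ lies in no $U_p$.

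The vectors $a_1,\dots,a_i,z$ are independent modulo $p_0$, so they have a nonzero maximal minor $G$. The new row will be $z+ta_i$. We need it to be independent of $a_1,\dots,a_{i-1}$ modulo every prime $p$.

- If $p\in\mathcal P$ or $p\nmid G$, this holds for every $t$.
- Otherwise $p\nmid\det A$, so $a_i$ is independent of the earlier rows modulo $p$. At most one residue of $t$ fails.

The new determinant is $\alpha+t\det A$ for some integer $\alpha$. It is smaller than $|\det A|$ in absolute value for at most two integers $t$. Hence a suitable $t\in[1,N^5]$ exists. The entries of the new row are at most $(\ell+1)N^5\le N^6$, as required.

Now the first $N-1$ rows are primitive. Let $f$ be their vector of cofactors, so that $\det A=\langle a_N,f\rangle$. Since $a_N$ is a $(0,1)$-vector,

$$\|f\|_\infty\ge|\det A|/N\ge\Delta\cdot2^{-o(N)}.$$

The entries of $f$ have no common divisor, so $\langle c,f\rangle=1$ for some $c\in\mathbb Z^N$. Write $c=f/\|f\|^2+\sum_{i<N}\lambda_ia_i$. By subtracting integer multiples of the $a_i$ we may assume that $|\lambda_i|\le1/2$. Then $\|c\|_\infty\le N^7$. Replace $a_N$ by $c$. The determinant becomes $1$, and the last column of the inverse is $f$.

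It remains to bound the length of $c$. Let $R$ be a set of $d-1$ vertices and let $Y$ be disjoint from $R$. The indicator of the edges $R\cup\{y\}$, $y\in Y$, equals

$$\sum_{R'\subseteq R}(-1)^{|R\setminus R'|}\,v(R'\cup Y).$$

Group the edges by their $d-1$ smallest vertices, and split the entries of $c$ by sign and by binary digit. This shows that $c$ has length $O(n^{d-1}\log N)=O(D\log N)$. ■

**5.1 The Construction** We now prove Theorem 5.1.

*Proof.* Reserve disjoint sets $V_1,V_2,V_3$ of $\lceil n^{1-1/(5d)}\rceil$ vertices each. Let $V_0$ be the set of the remaining $n_0$ vertices. Let $N_0=\binom{n_0}d$, and let $w_0$ be the restriction of $w$ to the edges inside $V_0$.

Apply Lemma 5.3 to $V_0$. Let $A$ be the resulting matrix and $D_0$ the corresponding value of $D$. Since $(N-N_0)\log N=o(N)$, inequality (2.1) gives $\Delta_d(n_0)\ge\Delta_d(n)2^{-o(N)}$.

By repeated doubling, the last $D_0$ entries of $Aw_0$ can be computed by a program with $O(D_0\log^2N)$ steps. Each step reads a value $Q(S)$ with $S\subseteq V_0$, or adds or subtracts two earlier values.

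We simulate this program with *registers*. A register is a new edge $e$ inside one of $V_1,V_2,V_3$, together with a *defining query* of one of the forms

$$e\cup S\quad(S\subseteq V_0),\qquad e\cup e',\qquad e\cup e'\cup e''.$$

Here $e'$ and $e''$ are earlier registers, and the registers in one query lie in different parts. Call an edge *unused* if it is neither inside $V_0$ nor a register. Apart from the displayed registers and the edges inside $S$, a defining query contains only unused edges.

Suppose that all unused weights and all answers to defining queries are zero. The three forms then force $w(e)$ to equal, respectively,

$$-Q(S),\qquad-w(e'),\qquad-w(e')-w(e'').$$

Since there are three parts, at most three steps of the second form copy a value into any part with either sign. Thus each step of the program takes $O(1)$ registers. In total we need $O(Nn^{-1/4}\log^2n)$ registers. Each part contains $\Omega(Nn^{-1/5})$ edges, which is enough.

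The rows of $M$ are the following $N$ queries:

1. every unused edge;
2. the defining query of every register;
3. the first $N_0-D_0$ rows of $A$;
4. for each remaining row of $A$, in order, the register that holds its value.

Prescribe arbitrary integer answers to these queries. Those of type 1 fix the unused weights. Those of type 2 fix each register weight as its intended linear form in $w_0$ plus a known integer. Those of types 3 and 4 then prescribe $Aw_0$.

Since $\det A=1$, there is exactly one solution, and it is integral. Hence $\det M=\pm1$. For the answers $(0,\dots,0,1)$, the vector $w_0$ is the last column of $A^{-1}$. So the last column of $M^{-1}$ contains the last column of $A^{-1}$. ■

**5.2 Consequences** We deduce the two remaining theorems.

*Proof of Theorem 1.2.* Let $f$ be the last column of $M^{-1}$. Since $\det M=\pm1$, the integer kernel of the first $N-1$ rows of $M$ is $\mathbb Zf$. If $m<\|f\|_\infty$, then these $N-1$ non-adaptive queries distinguish all vectors in $\{0,\dots,m\}^N$. Thus $m_d(n)\ge\Delta\cdot2^{-o(N)}$.

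Conversely, Theorem 3.1 with $t=1$ gives $m_d(n)=O(N^{3/2}\sqrt{\log N}\,\Delta)$, even for randomized adaptive algorithms. The estimates of $\Delta$ are proved in Appendix A. ■

*Proof of Theorem 1.3.* The lower bound follows the reduction of Alon and Vũ [2] from ill-conditioned matrices. Take as points $x_i$ the indicators of all sets of size less than $d$ and of the $N$ queries of $M$. The matrix that evaluates the monomials of degree at most $d$ at these points is block triangular. One diagonal block is unitriangular and the other is $M$. Its inverse is therefore integral and contains $M^{-1}$.

So there is an edge $e$ whose coefficient satisfies $\pm p_e=\sum_i\mu_ip(x_i)$ for every multilinear $p$ of degree at most $d$, where some $|\mu_j|$ is at least $\Delta\cdot2^{-o(N)}$. Choose the sign so that $\mu_j<0$.

Interpolate an integer polynomial with value $1$ at $x_i$ when $\mu_i\ge0$, and with value $-1$ otherwise. Let $p$ be any integer polynomial of degree at most $d$ that represents the same function. We may take $p$ to be multilinear without increasing its weight. Then $\mu_ip(x_i)\ge0$ for all $i$, and $p(x_j)\le-1$. Hence $|p_e|\ge|\mu_j|$.

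The upper bound is the classical argument; see [18]. Let $N'=\sum_{j<d}\binom nj=O(N/n)$. For a representable function, consider the constraints $p(x)\ge0$ on its ones and $p(x)\le-1$ on its zeros. They define a nonempty polyhedron of multilinear polynomials that contains no line, so it has a vertex.

Multiply this vertex by the absolute determinant of its defining system. By Cramer's rule we get an integer representation whose coefficients are, up to sign, determinants of $(0,1)$-matrices of order $N+N'$. In each of these matrices, all but at most $N'+1$ columns come from a query matrix. Expanding along the exceptional columns bounds every coefficient by $(N+N')^{N'+1}\Delta=\Delta\cdot2^{o(N)}$. ■

## 6 Open Problems

We determined $\Delta_d(n)$ up to a factor $2^{o(N)}$ only for $d=2$ and $n$ a power of $4$. In the other cases our two bounds differ by a factor of about $e^{N/2}$. Is the upper bound always the right one?

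The queries of Section 5 start from a matrix of maximum determinant, and we did not construct them efficiently. Can the threshold of Theorem 1.2 be reached in deterministic polynomial time?

Finally, the bounded matrix algorithm of [17] allows the unknown weights to lie on any known graph. Does the maximum determinant give the threshold for every such graph, up to a factor subexponential in its number of edges?

## Appendix A

We prove the estimates of $\Delta$ stated in Theorem 1.2. Let $\xi\in\{\pm1\}^n$ be the sign vector of a set $S$, and put $\chi_R=\prod_{i\in R}\xi_i$. Then

$$v(S)_e=2^{-d}\sum_{R\subseteq e}\chi_R.\tag{A.1}$$

*The lower bound.* Let the rows of $M$ be the query vectors of $N$ independent uniformly random sets. Expanding the determinant gives $\mathbf E[(\det M)^2]=N!\det\Sigma$, where $\Sigma=\mathbf E[v(S)v(S)^T]$. The functions $\chi_R$ are orthonormal, so by (A.1) the matrix $\Sigma-4^{-d}I$ is positive semidefinite. Therefore

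$$\Delta^2\ge N!\,4^{-dN}\ge(N/e)^N4^{-dN}.$$

*The upper bound.* By (A.1), every square query matrix has the form $M=2^{-d}(X+L)$. Here $X$ has entries $\pm1$, and $L$ has rank at most $N'=\sum_{j<d}\binom nj$.

Choose an orthonormal basis $u_1,\dots,u_N$ whose first $N-N'$ vectors lie in the kernel of $L$. We have $\sum_j\|Xu_j\|^2=N^2$, and $\|Mu_j\|\le N$ for every $j$. By Hadamard's inequality and the inequality of the arithmetic and geometric means,

$$|\det M|\le\left(\frac{4^{-d}N^2}{N-N'}\right)^{(N-N')/2}N^{N'}=(N/4^d)^{N/2}\,2^{o(N)}.$$

*The case $d=2$, with $n$ a power of $4$.* Kerdock codes give $n/2$ Hadamard matrices of order $n$ such that rows of different matrices have inner product $\pm\sqrt n$; see [8]. Take $n-1$ rows from each matrix, which makes $N$ rows in all.

For each chosen row $x$ let $\phi(x)=(x_ix_j)_{i<j}$, and let $X$ be the matrix with rows $\phi(x)$. We have $\langle\phi(x),\phi(y)\rangle=(\langle x,y\rangle^2-n)/2$. So $XX^T$ is block diagonal, with $n/2$ blocks of order $n-1$, each equal to $\frac{n^2}2I-\frac n2J$. Hence

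$$(\det X)^2=(n^2/2)^Nn^{-n/2}\ge N^Nn^{-n/2}.$$

For $z\in\{\pm1\}^n$, the determinant $\det(X+\mathbf 1\phi(z)^T)$ is an affine function of $\phi(z)$. The mean of $\phi(z)$ over a uniformly random $z$ is zero. So we can fix $z$ for which this determinant is at least $|\det X|$ in absolute value.

For each chosen row $x$, take an independent uniform sign $\epsilon_x$, and let $S_x=\{i:\epsilon_xz_ix_i=1\}$. The mean of $v(S_x)_{\{i,j\}}$ is $z_iz_j(x_ix_j+z_iz_j)/4$. The rows are independent, so the expected determinant of the resulting query matrix is $\pm4^{-N}\det(X+\mathbf 1\phi(z)^T)$. It follows that

$$\log\Delta_2(n)\ge\frac N2\log N-2N-\frac n4\log n,$$

which matches the upper bound. ■
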